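# How Many Classes Should a Classifier See? Optimal Open-Set Recall from One Gradient Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The features of a classifier are routinely used to retrieve samples from classes it has never seen. Yoo et al. (2025) explained this transfer through train-unseen similarity in a two-layer network after one gradient step. We ask how a fixed number of samples should be divided among training classes, and how much a better learner could gain. For Gaussian classes in the proportional regime, we determine the limiting Recall@1 of the one-step network. We also determine the largest Recall@1 of any learner, even one that chooses its samples adaptively. The best class size is the ratio of within-class to between-class variance. With this size, one gradient step is asymptotically optimal whenever raw inputs retrieve at chance level, and otherwise approaches the optimum as the width grows. This holds although no learner can estimate the between-class covariance. We further identify when adding training classes lowers the network's Recall@1.

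## 1 Introduction

In open-set clustering, a classifier is trained on one set of classes and its features are evaluated on another. The usual score is *Recall@1*, the probability that the nearest neighbor of a query belongs to the query's class.

Yoo et al. (2025) studied this task for a one-vs-one classifier after a single gradient step. They expressed two averages of feature inner products, *Cohesion* and *Separability*, through the *spike directions* of the gradient. They measured Recall@1 only empirically, and found that it grows with the number of related training classes. Under a fixed budget, however, more classes means fewer samples per class, and hence noisier spike directions. This leads to our question:

> **Which division of $n$ samples into classes** gives the best Recall@1 on unseen classes, and **how much is lost by stopping after one gradient step**?

We consider classes $\mathcal N(\mu,I_d)$ whose means have an unknown covariance $\Sigma$ (Section 2). We show that the retrieval scores of the trained network are asymptotically Gaussian (Section 3). Recall@1 is therefore an increasing function of a single signal-to-noise ratio $\tau$. With $m$ samples per training class and the best step size,

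$$
\tau^2=\kappa\,\frac{(\operatorname{tr}\Sigma)^2}{d}+\frac{n\,(\operatorname{tr}\Sigma^2)^2}{d\,\operatorname{tr}\Sigma}\cdot\frac{s}{(1+s)^2},\qquad s=\frac{m\operatorname{tr}\Sigma}{d}.
$$

Here $\kappa<1$ depends only on the activation and the width ratio. The first term is present at initialization, and the second is the gain from training. We then prove that no learner exceeds the same expression with $\kappa=1$ and $s=1$ (Section 4).

Our contributions are the following:

- We derive the limiting Recall@1 of the one-step network with a growing number of classes.
  - Cohesion plus Separability can rise while Recall@1 falls.
  - A small batch of extra classes hurts if it is less than half as related to the unseen classes as the current ones.
- We determine the optimal Recall@1 over all learners and all adaptive sampling schemes, including the constant.
- We show that the best class size is $d/\operatorname{tr}\Sigma$, and that one gradient step obtains the full optimal gain in $\tau^2$.

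### 1.1 Related Works

**Feature Learning in Two-Layer Networks.** The low-rank structure of the first gradient step was established by Ba et al. (2022). It was developed by Moniri et al. (2024) and Cui et al. (2024), and extended to a second step by Moniri and Hassani (2026). These works concern regression. We take the one-vs-one model, the spike directions and the splitting of the gradient from Yoo et al. (2025), whose theory has a fixed number of classes. Galanti et al. (2022) bound few-shot error through neural collapse, and Sorscher et al. (2022) express it as a signal-to-noise ratio of given features. Neither determines the best achievable transfer.

**Allocation of Samples among Classes.** Sbai et al. (2020) observed an intermediate optimum between many small classes and a few large ones. Zhang et al. (2023) obtained a class count proportional to $\sqrt n$ by optimizing an upper bound on downstream error. The closest earlier result is that of Cioba et al. (2022), who found a budget-independent optimal task size for MAML in linear regression. Their optimum concerns one algorithm, whereas ours holds among all learners. Our class size also has a classical scalar analogue: Robertson (1959) showed that a small intraclass correlation is best estimated with families whose size is its reciprocal.

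**Learning a Shared Subspace.** Tripuraneni et al. (2021) gave rates for estimating the span of task parameters, and Cai et al. (2026) recently obtained sharp minimax rates. Those guarantees help new tasks that lie in the estimated span. Here the training means span a vanishing fraction of the range of $\Sigma$, and consistent estimation is impossible. Our data model is that of probabilistic linear discriminant analysis (Ioffe, 2006). The step size plays the role of the shrinkage intensity of Ledoit and Wolf (2004).

## 2 Problem Statement

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The Schatten 4-norm is $\|A\|_4=\|A^\top A\|_F^{1/2}$. The variables $\xi,\xi_1,\xi_2,\dots$ are independent standard Gaussians. The sample size $n$, dimension $d$ and width $N$ tend to infinity, and $n/d$ and $N/d$ have positive finite limits.

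**Unseen Data.** A *domain* is a positive semidefinite matrix $\Sigma\in\mathbb R^{d\times d}$. A class from this domain is $\mathcal N(\mu,I)$ with $\mu\sim\mathcal N(0,\Sigma)$. We put $T=\operatorname{tr}\Sigma$ and $Q=\operatorname{tr}\Sigma^2$.

The test set consists of a query $x_0$ and a gallery $x_1,\dots,x_M$, sampled from independent fresh classes of the domain. Its partition into classes is arbitrary and fixed. Exactly $x_1,\dots,x_p$ share the class of the query, where $1\le p<M$.

**Definition 2.1 (Recall@1).** The Recall@1 of a similarity function is the probability, over the test set, that the gallery item most similar to $x_0$ is among $x_1,\dots,x_p$. Ties are broken uniformly. For a feature map $F$, the similarity is either the inner product or the cosine of the features, and our results hold for both.

All limits are expressed through

$$
\Psi(\tau)=\mathbb P\Big(\tau+\max_{j\le p}\xi_j>\max_{p<j\le M}\xi_j\Big).
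$$

This function is continuous and strictly increasing, and $\Psi(0)=p/M$ is chance level.

**Training Data.** There are $K$ classes $\mathcal N(\mu_k,I)$ with $m=n/K$ samples each. All samples are stacked in $X\in\mathbb R^{n\times d}$. The samples of classes $i<j$ are stacked in $X_{ij}$, with label vector $y$ equal to $+1$ on class $i$ and $-1$ on class $j$.

**Network Structure and Optimization Problem.** The columns $w_q^0$ of $W_0\in\mathbb R^{d\times N}$ are uniform on the unit sphere. Each pair of classes has a head $a_{ij}\sim\mathcal N(0,I/N)$, and all these vectors are independent. With

$$
\mathcal L(W)=\frac1{2n}\sum_{i<j}\|y-\sigma(X_{ij}W)a_{ij}\|^2,\qquad G=-\nabla\mathcal L(W_0),\qquad W=W_0+\eta G,
$$

the trained feature is $F(x)=\sigma(W^\top x)$. We denote the columns of $W$ and $G$ by $w_q$ and $G_q$.

**Assumption 2.2 (Activation Function).** The activation $\sigma$ is Lipschitz, $\mathbb E\sigma(\xi)=0$ and $c_1=\mathbb E\sigma'(\xi)>0$. The shifted ReLU is an example. We put

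$$
\nu=\mathbb E\sigma(\xi)^2,\qquad \kappa=\lim\Big(1+\frac{\nu^2d}{c_1^4N}\Big)^{-1}.
$$

**Assumption 2.3 (Domain).**

$$
\frac{T^2}{d}\to\alpha\in[0,\infty),\qquad \frac{nQ^2}{dT}\to\gamma\in(0,\infty),\qquad \|\Sigma\|_4\log n\to0 .
$$

Here $\alpha$ measures how well raw inputs retrieve, and $\gamma$ is the normalized budget. The last condition excludes dominant directions. Hölder's inequality gives $Q^3\le T^2\|\Sigma\|_4^4$, so

$$
Q\asymp\sqrt T,\qquad T/\log^8n\to\infty,\qquad T=O(\sqrt n).\tag{1}
$$

For example, $\Sigma$ may be $r^{-1/3}$ times a projection of rank $r$, for any $d^{\varepsilon}\le r=o(d^{3/4})$.

**Assumption 2.4 (Training).** The means $\mu_k$ and the step size $\eta$ are deterministic, and

$$
K\asymp T,\qquad \|[\mu_1\cdots\mu_K]\|^2=O(K),\qquad \frac1K\sum_k\mu_k^\top\Sigma\mu_k=O(Q),\qquad \eta^4=O(n/K).
$$

Randomly drawn classes satisfy the conditions on the means (Proposition 4.2). Our bound for general learners does not use this assumption.

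## 3 Score Decomposition

Let $\bar x_k$ be the sample mean of class $k$ and $\bar x$ the overall sample mean. The spike directions of Yoo et al. (2025) are $\beta_{ij}=X_{ij}^\top y/n=(\bar x_i-\bar x_j)/K$. The corresponding part of the gradient is $\mathbb A=c_1\sum_{i<j}\beta_{ij}a_{ij}^\top$, which has rank at most $K-1$.

Retrieval noise depends on the whole spectrum of $W$. We therefore approximate the gradient in the Schatten 4-norm.

**Theorem 3.1 (Gradient Approximation).** Under Assumptions 2.2–2.4:

(a) $\|G-\mathbb A\|_4=O_{\mathbb P}(1)$ and $\|\mathbb A\|=O_{\mathbb P}(1)$;

(b) $\eta\max_q\|G_q\|=o_{\mathbb P}(1)$;

(c) $\sum_q(\|w_q\|^2-1)^2=O_{\mathbb P}(\sqrt N)$.

The proof is in Appendix B. The training data will affect retrieval through two scalars.

**Definition 3.2 (Normalized Similarity and Step).** Let

$$
S=\sum_{i<j}\beta_{ij}\beta_{ij}^\top=\frac1K\sum_k\bar x_k\bar x_k^\top-\bar x\bar x^\top,\qquad
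\rho=\frac{\operatorname{tr}(\Sigma S)}{\|S\|_F},\qquad t=\frac{c_1^2\eta^2\sqrt d\,\|S\|_F}{N}.
$$

The numerator of $\rho$ is the mean of $\sum_{i<j}(\beta_{ij}^\top\mu)^2$ over an unseen class. It is thus the total squared train-unseen similarity. The denominator counts every spike direction, whether or not it is related to the unseen classes.

**Theorem 3.3 (Score Decomposition).** Under Assumptions 2.2–2.4, let $h(\mu)=\mathbb E_{x\sim\mathcal N(\mu,I)}F(x)$ and

$$
\Delta=\frac{c_1^2N}{\sqrt d}\,(\sqrt\alpha+t\rho),\qquad v=\frac{c_1^2N}{\sqrt d}\sqrt{\kappa^{-1}+t^2}.
$$

Then, for $j=1,\dots,M$,

$$
\langle F(x_0),F(x_j)\rangle=\|h(0)\|^2+\Delta\,\mathbf 1_{j\le p}+v\,Z_j ,
$$

where the law of $(Z_j)_j$ given $W$ converges in probability to $\mathcal N(0,I_M)$. The same holds for $\nu N$ times the cosine. Moreover, for independent unseen means $\mu,\mu'$,

$$
\|h(\mu)\|^2-\langle h(\mu),h(\mu')\rangle=\Delta+o_{\mathbb P}(\sqrt N).\tag{2}
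$$

The proof is in Appendix C. The left side of (2) is Cohesion plus Separability, before averaging over the network parameters. These two criteria therefore measure the signal $\Delta$, but they omit the noise $v$.

## 4 Recall Analysis

### 4.1 Step Size Analysis

Theorem 3.3 immediately gives the limiting Recall@1.

**Corollary 4.1 (Recall@1 after One Step).** Under Assumptions 2.2–2.4,

$$
\operatorname{Recall@1}(F)=\Psi\!\left(\frac{\sqrt\alpha+t\rho}{\sqrt{\kappa^{-1}+t^2}}\right)+o_{\mathbb P}(1).
$$

At initialization the argument is $\sqrt{\kappa\alpha}$. A step $\eta=\Theta(1)$ has $t\to0$ and leaves it unchanged. By the Cauchy–Schwarz inequality,

$$
\sup_{t\ge0}\frac{(\sqrt\alpha+t\rho)^2}{\kappa^{-1}+t^2}=\kappa\alpha+\rho^2 .\tag{3}
$$

We call $\rho^2$ the *gain*. If $\alpha>0$, the supremum is attained at $t=\rho/(\kappa\sqrt\alpha)$. If $\alpha=0$, it is approached as $t\to\infty$. A diagonal argument then shows that it is attained in the limit when $t$ grows slowly enough with $n$.

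Cohesion plus Separability increases with $t$ whenever $\rho>0$. However, if $0<\rho^2<\kappa\alpha$, a large $t$ drives Recall@1 below its value at initialization.

### 4.2 Class Allocation Analysis

We now draw the training classes at random, possibly from other domains.

**Proposition 4.2 (Gain from Random Classes).** Let Assumption 2.3 hold and let $mT/d\to s\in(0,\infty)$. Let $\mu_k\sim\mathcal N(0,\Sigma_k)$ be independent, where each $\Sigma_k$ has the same spectrum as $\Sigma$. Define the *relatedness* of class $k$ as $\omega_k=\operatorname{tr}(\Sigma\Sigma_k)/Q\in[0,1]$, with average $\bar\omega$. Then the conditions of Assumption 2.4 on the means hold with probability tending to one, and

$$
\|S\|_F=(1+o_{\mathbb P}(1))\frac{T+d/m}{\sqrt K},\qquad
\rho^2=\frac{\bar\omega^2KQ^2}{(T+d/m)^2}+o_{\mathbb P}(1)=\bar\omega^2\,\frac{\gamma s}{(1+s)^2}+o_{\mathbb P}(1).
$$

The proof is in Appendix D. In particular, every fixed $t>0$ is realized in the limit by a deterministic step $\eta\asymp(n/K)^{1/4}$.

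**Class size.** For a fixed budget, the gain is largest at $s=1$, that is, at

$$
m^\star=\frac{d}{T},\qquad K^\star=\frac{nT}{d}.
$$

At this size, the error in a class's sample mean has the same expected squared length as the true mean.

**Additional classes.** Adding $\varepsilon K$ classes of the same size and of relatedness $\omega$ multiplies the gain by

$$
\frac{(1+\varepsilon\omega/\bar\omega)^2}{1+\varepsilon}.
$$

For small $\varepsilon$, they help if $\omega>\bar\omega/2$ and hurt if $\omega<\bar\omega/2$. Doubling the training set with unrelated classes halves the gain, even after the step size is tuned again. Their spike directions are nearly orthogonal to the unseen means, but they still amplify the noise within unseen classes.

### 4.3 Optimality Analysis

To compare all learners, we hide the orientation of the domain. Let $\Lambda$ be a diagonal matrix satisfying Assumption 2.3, and put

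$$
\Sigma=B\Lambda B^\top/d,\tag{4}
$$

where $B\in\mathbb R^{d\times d}$ has independent standard Gaussian entries. This $\Sigma$ satisfies Assumption 2.3 in probability, with the same $\alpha$ and $\gamma$ (Appendix E).

A *learner* knows $\Lambda$ and has access to $n$ independent classes from the domain. It requests $n$ samples one at a time. It may choose the class of each sample using all earlier samples and its own randomness. It then outputs any measurable similarity function on $\mathbb R^d\times\mathbb R^d$. This covers every architecture, loss and training time.

**Theorem 4.3 (Upper Bound for All Learners).** Under (4), every sequence of learners satisfies

$$
\limsup\ \mathbb E\operatorname{Recall@1}\le\Psi\Big(\sqrt{\alpha+\gamma/4}\Big).
$$

If the learner takes $m$ samples from each of $n/m$ classes fixed in advance, and $m\operatorname{tr}\Lambda/d\to s\in(0,\infty)$, then $\gamma/4$ can be replaced by $\gamma s/(1+s)^2$.

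The proof is in Appendix E. We combine this bound with (3) and with Proposition 4.2 for $\Sigma_k=\Sigma$. Rounding $K^\star$ and $m^\star$ to integers discards only $o(n)$ samples.

**Corollary 4.4 (Optimality of One Step).** Under (4), the one-step network with class size $m^\star$ and a tuned step has limiting Recall@1 equal to $\Psi(\sqrt{\kappa\alpha+\gamma/4})$. If $\alpha=0$, it is asymptotically optimal among all learners, for every width ratio and every activation satisfying Assumption 2.2. Since $\kappa\to1$ as the width ratio grows, for every $\alpha$ we have

$$
\lim_{n\to\infty}\ \sup_{\text{learners}}\ \mathbb E\operatorname{Recall@1}=\Psi\Big(\sqrt{\alpha+\gamma/4}\Big).
$$

**Remark 4.5 (Transfer without Estimation).** Let a learner output any nonzero positive semidefinite estimate $\widetilde\Sigma$. Appendix E also shows that $\operatorname{tr}(\widetilde\Sigma\Sigma)/(\|\widetilde\Sigma\|_F\|\Sigma\|_F)\to0$ in probability. Recall@1 can therefore be close to one while every estimate of the domain is asymptotically orthogonal to it.

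For example, let $\Lambda$ have $r=\sqrt d$ nonzero entries equal to $r^{-1/3}$, and let $M=2$. The untrained network retrieves at chance level $1/2$. The optimal Recall@1 is $\mathbb P(\xi\le\sqrt{n/(8d)})$, which is about $0.977$ for $n=32d$. One step attains it with $32d^{1/3}$ classes, a vanishing fraction of the rank of the domain.

## 5 Relation to Reported Experiments

We ran no new experiments. The following published results concern deep networks, so the comparison is qualitative.

In Experiment V of Yoo et al. (2025), a pretrained ResNet-50 reaches Recall@1 of 92.50 on CAR and 63.23 on CUB when related ImageNet classes are added. The values fall to 75.19 and 46.48 when all ImageNet classes are added, which is the direction predicted in Section 4.2. Their results from random initialization are mixed.

Cioba et al. (2022) report that the best number of images per class stabilizes at large budgets and is larger for harder tasks. Both observations agree with the form of $m^\star$.

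## 6 Conclusion

We determined the limiting Recall@1 of a one-step classifier and the optimal Recall@1 over all learners. The optimum is reached by enlarging each class until its sample mean is half signal, and spending the remaining budget on new classes. One gradient step then obtains the full gain available from the data. Its only loss is the factor $\kappa$, which is already present at initialization.

### 6.1 Limitations and Future Works

*First*, the classes are Gaussian with isotropic noise, and the gallery has a fixed size. *Second*, optimality is proved for randomly oriented domains and pairwise similarities. Prior knowledge such as sparsity, or re-ranking with the whole gallery, may do better. *Finally*, the class size and step are tuned using $T$ and $Q$, and $n$ is proportional to $d$. With much larger budgets the domain becomes estimable, and we do not claim that one step remains optimal there.

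## References

- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang (2022). High-dimensional asymptotics of feature learning: How one gradient step improves the representation. *NeurIPS*.
- T. Cai, A. Chakraborty, S. Kpotufe (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.
- S. Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields* 143.
- A. Cioba et al. (2022). How to distribute data across tasks for meta-learning? *AAAI*. arXiv:2103.08463.
- H. Cui et al. (2024). Asymptotics of feature learning in two-layer networks after one gradient-step. *ICML*.
- T. Galanti, A. György, M. Hutter (2022). On the role of neural collapse in transfer learning. *ICLR*.
- S. Ioffe (2006). Probabilistic linear discriminant analysis. *ECCV*.
- A. Kolmogorov, Yu. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5.
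- V. Koltchinskii, K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.
- O. Ledoit, M. Wolf (2004). A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.* 88.
- B. Moniri, H. Hassani (2026). Feature learning in linear-width two-layer networks: Two vs. one step of gradient descent. arXiv:2605.17767.
- B. Moniri, D. Lee, H. Hassani, E. Dobriban (2024). A theory of non-linear feature learning with one gradient step in two-layer neural networks. *ICML*.
- A. Robertson (1959). Experimental design in the evaluation of genetic parameters. *Biometrics* 15.
- O. Sbai, C. Couprie, M. Aubry (2020). Impact of base dataset design on few-shot image classification. *ECCV*. arXiv:2007.08872.
- B. Sorscher, S. Ganguli, H. Sompolinsky (2022). Neural representational geometry underlies few-shot concept learning. *PNAS* 119.
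- N. Tripuraneni, C. Jin, M. Jordan (2021). Provable meta-learning of linear representations. *ICML*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- H. B. Yoo, S. Lee, C. Jang, D.-S. Han, J. Kim, S. Lim, B.-T. Zhang (2025). How classifier features transfer to downstream: An asymptotic analysis in a two-layer model. *NeurIPS*. arXiv:2611.39441.
- J. Zhang, B. Wang, Z. Hu, P. W. Koh, A. Ratner (2023). On the trade-off of intra-/inter-class diversity for supervised pre-training. arXiv:2305.12224.

## A Additional Notations and Known Results

Constants $C$ do not depend on $n$. We use Gaussian concentration, the Gaussian Poincaré inequality and the standard norm bounds for sub-Gaussian matrices (Vershynin, 2018), together with the following facts.

**Fact A.1 (Gebelein's inequality; vector form in Kolmogorov and Rozanov, 1960).** If jointly Gaussian vectors $Y,Y'$ have largest canonical correlation $\delta$, then square-integrable functions of $Y$ and of $Y'$ have correlation at most $\delta$ in absolute value.

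**Fact A.2 (Chatterjee, 2009, Theorem 2.2).** Let $Y$ be a $C^2$ function of a standard Gaussian vector, with finite fourth moment. Its total variation distance from the normal law with the same mean and variance is at most

$$
2\sqrt5\,(\mathbb E\|\nabla Y\|^4)^{1/4}(\mathbb E\|\nabla^2Y\|^4)^{1/4}/\operatorname{Var}Y .
$$

**Fact A.3 (Koltchinskii and Lounici, 2017).** The sample covariance of $d$ independent $\mathcal N(0,\Lambda)$ vectors has expected operator-norm error at most $C(\sqrt{\|\Lambda\|\operatorname{tr}\Lambda/d}+\operatorname{tr}\Lambda/d)$.

**Fact A.4 (Hanson–Wright inequality and a union bound).** For independent standard Gaussian vectors $g_1,\dots,g_n$ and a deterministic symmetric matrix $A$,

$$
\max_{k,l}|g_k^\top Ag_l-\mathbf 1_{k=l}\operatorname{tr}A|=O_{\mathbb P}(\|A\|_F\log n).
$$

**Fact A.5.** Two Gaussians with equal means and covariances $A_1,A_2$ have Kullback–Leibler divergence at most $\frac12\|A_1^{-1}\|\|A_2^{-1}\|\|A_1-A_2\|_F^2$. Indeed, the sum of the two divergences is $\frac12\operatorname{tr}[(A_1-A_2)A_1^{-1}(A_1-A_2)A_2^{-1}]$.

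We apply results for deterministic sequences to random sequences that satisfy their hypotheses in probability. To justify this, restrict to events of probability at least $1-\varepsilon$ on which the hypotheses hold with deterministic bounds, and let $\varepsilon\to0$.

## B Proof of Theorem 3.1

By (1), we have $K\to\infty$ and $K^2=O(N)$. The mean of $X$ has norm $\sqrt m\,\|[\mu_1\cdots\mu_K]\|=O(\sqrt n)$, so $\|X\|=O_{\mathbb P}(\sqrt n)$. Also $\mathbb E\|W_0\|^4=O(1)$. Since $\|\mu_k\|^2=O(K)$, each preactivation $\langle w_q^0,x\rangle$ has bounded moments of every order.

**Gradient Decomposition.** Write $e$ for a pair of classes, and $y_{e,k}=\pm1$ for the label of class $k\in e$. For a training sample $x$ of class $k$, put

$$
f_x=\sigma(W_0^\top x),\quad D_x=\operatorname{diag}\sigma'(W_0^\top x),\quad b_k=\sum_{e\ni k}y_{e,k}a_e,\quad H_k=\sum_{e\ni k}a_ea_e^\top .
$$

Differentiation gives

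$$
G=\frac1n\sum_xx\,r_x^\top,\qquad r_x=D_x(b_k-H_kf_x),\qquad \mathbb A=\frac{c_1}n\sum_xx\,b_k^\top .
$$

Thus $G-\mathbb A=X^\top(U-V)/n$, where $U$ and $V$ have rows $U_x=(D_x-c_1I)b_k$ and $V_x=D_xH_kf_x$.

### B.1 Proof of (a)

Given $X$, the columns of $\mathbb A$ are independent $\mathcal N(0,c_1^2S/N)$ vectors. Since $S\preceq X^\top X/n$, both $\|S\|$ and $\|\mathbb A\|$ are $O_{\mathbb P}(1)$. It remains to show that

$$
\|U\|_4^4=\sum_{x,x'}\langle U_x,U_{x'}\rangle^2\quad\text{and}\quad\|V\|_4^4=\sum_{x,x'}\langle V_x,V_{x'}\rangle^2
$$

have expectation $O(n^2)$. Let $k,l$ be the classes of $x,x'$.

**Pairs in one class.** For distinct samples of one class and $\psi\in\{\sigma,\sigma'-c_1\}$, we claim that

$$
\mathbb E\langle\psi(W_0^\top x),\psi(W_0^\top x')\rangle^2=O(N).\tag{5}
$$

Given $W_0$, the two vectors are independent with a common mean $\bar\psi$ and covariance $\Phi$. The conditional second moment is therefore $\|\bar\psi\bar\psi^\top+\Phi\|_F^2$. The function $u\mapsto\mathbb E\psi(u+\xi)$ is Lipschitz and vanishes at zero, so $\|\bar\psi\|^4\le C\|W_0\|^4K^2$. Fact A.1 gives $|\Phi_{qq'}|\le C|\langle w_q^0,w_{q'}^0\rangle|$, so $\|\Phi\|_F^2\le CN\|W_0\|^4$. This proves (5).

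**Bound on $U$.** Put $u_x=\sigma'(W_0^\top x)-c_1\mathbf 1$. Given $X$ and $W_0$, the terms of

$$
\langle U_x,U_{x'}\rangle=\sum_qu_{x,q}u_{x',q}\,b_{k,q}b_{l,q}
$$

are independent, with total variance $O(K^2/N)=O(1)$. The conditional mean is $(K-1)\langle u_x,u_{x'}\rangle/N$ if $k=l$, and $-\langle u_x,u_{x'}\rangle/N$ otherwise. By (5) and the boundedness of $\sigma'$, the second moment is $O(1)$ for $x\ne x'$ and $O(K^2)$ for $x=x'$. The sum is $O(n^2+nK^2)=O(n^2)$.

**Bound on $V$.** Condition on $X$ and $W_0$. Put $f=f_x$, $f'=f_{x'}$, $D=D_xD_{x'}$ and $\chi=\|f\|^2\|f'\|^2/N^2$. Then $\|D\|\le C$, the unconditional mean of $\chi$ is bounded, and

$$
\langle V_x,V_{x'}\rangle=\sum_{e\ni k}\sum_{e'\ni l}(f^\top a_e)(a_e^\top Da_{e'})(a_{e'}^\top f').\tag{6}
$$

If $H$ is a sum of at most $K$ distinct matrices $a_ea_e^\top$, then for fixed vectors $g,g'$ and large $n$,

$$
\mathbb E(g^\top Hg')^2\le\frac{K^2}{N^2}\langle g,g'\rangle^2+\frac{2K}{N^2}\|g\|^2\|g'\|^2,\qquad \mathbb E\|Hg'\|^2\le\frac{3K}N\|g'\|^2 .
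$$

For two independent such sums, successive conditioning gives

$$
\mathbb E(f^\top HDH'f')^2\le C\Big(\frac{K^4}{N^2}+\frac{K^2}N\Big)\chi\le C\chi .
$$

Color each pair of classes red or blue by a fair coin. The part of (6) with $e\ne e'$ is four times the average, over colorings, of the sum over red $e$ and blue $e'$. Each such sum has the form $f^\top HDH'f'$ with independent $H,H'$. By Jensen's inequality, this part has second moment at most $C\chi$.

Each term with $e=e'$ has second moment at most $C\chi$ and mean $(\langle f,f'\rangle\operatorname{tr}D+2f^\top Df')/N^2$. If $k\ne l$, there is one such term. If $k=l$, there are $K-1$ independent terms, and their sum has second moment at most $C(K\chi+K^2\langle f,f'\rangle^2/N^2)$.

Now remove the conditioning and use (5). The second moment of (6) is $O(1)$ for different classes, $O(K)$ for distinct samples of one class, and $O(K^2)$ for $x=x'$. The total is $O(n^2+nmK+nK^2)=O(n^2)$. ∎

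### B.2 Proof of (b) and (c)

Given $X$ and $W_0$, the entry $r_{x,q}$ is a bounded multiple of $\sum_{e\ni k}(y_{e,k}-a_e^\top f_x)a_{e,q}$. These terms are independent, with mean $-f_{x,q}/N$ and $L^{2j}$ norm at most $C_j(1+\|f_x\|/\sqrt N)/\sqrt N$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E r_{x,q}^{2j}\le C_j(K/N)^j$. Since $\|G_q\|^2\le(\|X\|^2/n)\cdot\frac1n\sum_xr_{x,q}^2$, Jensen's inequality yields

$$
\sum_q\|\eta G_q\|^{2j}=O_{\mathbb P}\big(N(K/N)^{j/2}\big).\tag{7}
$$

For $j=6$ the right side tends to zero, which proves (b).

For (c), put $\varphi(u)=u\sigma'(u)$ and write $\langle w_q^0,G_q\rangle=\sum_e\zeta_e$, where

$$
\zeta_e=\frac{a_{e,q}}n\sum_{k\in e}\ \sum_{x\text{ in class }k}\varphi(\langle w_q^0,x\rangle)\,(y_{e,k}-a_e^\top f_x).
$$

The double sum has $2n/K$ terms. Minkowski's inequality gives

$$
\mathbb E\zeta_e^2\le\frac C{K^2N},\qquad \mathbb E\big(\mathbb E[\zeta_e\mid X,W_0]\big)^2\le\frac C{K^2N^2}.
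$$

There are fewer than $K^2$ variables $\zeta_e$, and they are independent given $X$ and $W_0$. Hence $\mathbb E\langle w_q^0,G_q\rangle^2\le C/N+CK^2/N^2=O(1/N)$.

Finally, $\|w_q\|^2-1=2\eta\langle w_q^0,G_q\rangle+\|\eta G_q\|^2$. By (7) with $j=2$, the sum in (c) is $O_{\mathbb P}(\eta^2+K)=O_{\mathbb P}(\sqrt N)$. ∎

## C Proof of Theorem 3.3

We first prove a central limit theorem for fixed weights, and then evaluate its parameters. Put

$$
\Delta_W=c_1^2\operatorname{tr}(W^\top\Sigma W),\qquad v_W^2=\nu^2N+c_1^4\sum_{q\ne q'}\langle w_q,w_{q'}\rangle^2 .
$$

**Lemma C.1 (Gaussian Scores).** Let Assumptions 2.2 and 2.3 hold, and let $W$ be deterministic with

- $\max_{q,q'}|\langle w_q,w_{q'}\rangle-\mathbf 1_{q=q'}|\to0$;
- $\|W\|^4=o(N)$ and $\|W\|_4^4=O(N)$;
- $\sum_q(\|w_q\|^2-1)^2=O(\sqrt N)$ and $\Delta_W=O(\sqrt N)$.

Then the conclusions of Theorem 3.3 hold with $\Delta_W,v_W$ in place of $\Delta,v$.

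*Proof.* Write $x_j=\mu^{(j)}+z_j$, $h_j=h(\mu^{(j)})$ and $\widetilde F_j=F(x_j)-h_j$. Then

$$
\langle F(x_0),F(x_j)\rangle=\langle h_0,h_j\rangle+\langle h_0,\widetilde F_j\rangle+\langle\widetilde F_0,h_j\rangle+\langle\widetilde F_0,\widetilde F_j\rangle .
$$

Since $v_W^2\asymp N$, errors of size $o_{\mathbb P}(\sqrt N)$ are negligible.

**Mean term.** We have $h(\mu)_q=g(w_q^\top\mu,\|w_q\|)$ with $g(u,\ell)=\mathbb E\sigma(u+\ell\xi)$. This function is smooth near $(0,1)$, with $g(0,1)=0$ and $\partial_ug(0,1)=c_1$. Thus $\|h(0)\|^2=O(\sqrt N)$.

For an unseen mean $\mu$, the condition $\|\Sigma\|\log n\to0$ gives $\max_q|w_q^\top\mu|=o_{\mathbb P}(1)$. Also $\|W^\top\mu\|=O_{\mathbb P}(N^{1/4})$. The mean value theorem gives

$$
\|h(\mu)-h(0)-c_1W^\top\mu\|=o_{\mathbb P}(N^{1/4}).
$$

The covariance $W^\top\Sigma W$ has operator norm $o(\sqrt N)$ and trace $O(\sqrt N)$, so its squared Frobenius norm is $o(N)$. For independent $\mu,\mu'$, the variables $\langle h(0),W^\top\mu\rangle$, $\langle W^\top\mu,W^\top\mu'\rangle$ and $\|W^\top\mu\|^2$ therefore have variance $o(N)$. It follows that

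$$
\langle h_0,h_j\rangle=\|h(0)\|^2+\Delta_W\mathbf 1_{j\le p}+o_{\mathbb P}(\sqrt N).
$$

This also proves (2).

**Linear terms.** Given the means, both linear terms are centered. By the Poincaré inequality, their variances are at most $C\|W\|^2\max_j\|h_j\|^2=o_{\mathbb P}(N)$.

**Quadratic term.** Let $\widehat W$ be $W$ with normalized columns. Put $P=\widehat W^\top\widehat W$ and $\zeta^j=\widehat W^\top z_j$, so that $\|P\|=o(\sqrt N)$ and $\|P\|_F^2=O(N)$. For centered functions in Gaussian $L^2$ and $j\ge1$, independence and Fact A.1 give

$$
\mathbb E\Big(\sum_q\phi_q(\zeta^0_q)\psi_q(\zeta^j_q)\Big)^2\le\|P\|_F^2\,\max_q\|\phi_q\|_{L^2}^2\,\max_q\|\psi_q\|_{L^2}^2.\tag{8}
$$

Given the means, $(\widetilde F_j)_q$ is a centered function of $\zeta_q^j$. Its $L^2$ distance from $\sigma$ is at most $C(|w_q^\top\mu^{(j)}|+|\|w_q\|-1|)$, which is $o_{\mathbb P}(1)$ uniformly in $q$. By (8),

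$$
\langle\widetilde F_0,\widetilde F_j\rangle=Y_j(\sigma)+o_{\mathbb P}(\sqrt N),\qquad Y_j(\phi)=\sum_q\phi(\zeta_q^0)\phi(\zeta_q^j).
$$

For centered $\phi$, the variables $Y_j(\phi)$ are centered and uncorrelated. Their common variance is

$$
\sum_{q,q'}\big(\mathbb E\phi(\zeta_q^0)\phi(\zeta_{q'}^0)\big)^2\ge N\|\phi\|_{L^2}^4 .
$$

The Hermite expansion gives $\mathbb E\sigma(\zeta_q^0)\sigma(\zeta_{q'}^0)=c_1^2P_{qq'}+O(P_{qq'}^2)$. Hence $\operatorname{Var}Y_j(\sigma)=(1+o(1))v_W^2$.

Suppose first that $\phi\neq0$ is centered, smooth and bounded, with bounded first and second derivatives. Let $Y$ be a fixed nontrivial linear combination of the $Y_j(\phi)$, viewed as a function of $(z_0,\dots,z_M)$. In the variables $\zeta_q^j$, its Hessian is block diagonal in $q$ with bounded blocks. Thus $\|\nabla^2Y\|\le C\|P\|$. By Fact A.1,

$$
\mathbb E\|\nabla_{z_j}Y_j(\phi)\|^2=\sum_{q,q'}P_{qq'}\,\mathbb E[\phi(\zeta_q^0)\phi(\zeta_{q'}^0)]\,\mathbb E[\phi'(\zeta_q^j)\phi'(\zeta_{q'}^j)]\le C\|P\|_F^2,
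$$

and the same bound holds for $\nabla_{z_0}$. Since $\|\nabla Y\|$ is $C\|P\|$-Lipschitz, Gaussian concentration gives $\mathbb E\|\nabla Y\|^4=O(N^2)$. The bound in Fact A.2 is then $O(\|P\|/\sqrt N)\to0$. So the standardized vector $(Y_j(\phi))_j$ converges to $\mathcal N(0,I_M)$.

Such functions $\phi$ approximate $\sigma$ in $L^2$. For $\phi$ near $\sigma$, (8) gives $\|Y_j(\sigma)-Y_j(\phi)\|_{L^2}\le C\sqrt N\|\sigma-\phi\|_{L^2}$, uniformly in $n$. The same limit therefore holds for $\sigma$.

**Cosine.** We have $\|F(x_j)-\sigma(\zeta^j)\|=o_{\mathbb P}(\sqrt N)$. The function $\|\sigma(\zeta^j)\|$ is $C\|W\|$-Lipschitz in $z_j$ and has mean square $\nu N$. Hence $\|F(x_j)\|^2/(\nu N)\to1$ in probability. The inner products are $O_{\mathbb P}(\sqrt N)$, so they differ from $\nu N$ times the cosines by $o_{\mathbb P}(\sqrt N)$. ∎

*Proof of Theorem 3.3.* Put $\widetilde W=W_0+\eta\mathbb A$ and $\theta=c_1^2\eta^2d/N=O(\sqrt{N/K})$. Given $X$, the columns $\tilde w_q$ of $\widetilde W$ are independent and centered, with covariance $\Omega=(I+\theta S)/d$.

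Since $\operatorname{rank}S<K$ and $\|S\|=O_{\mathbb P}(1)$, we have $\theta\operatorname{tr}S=o_{\mathbb P}(d)$ and $t=\theta\|S\|_F/\sqrt d=O_{\mathbb P}(1)$. Also

$$
\mathbb E\operatorname{tr}(\Sigma S)\le\frac1K\sum_k\mu_k^\top\Sigma\mu_k+\frac Tm=O(\sqrt K),
$$

so $t\rho=O_{\mathbb P}(1)$. Moreover,

$$
\operatorname{tr}(\Sigma\Omega)=\frac{T/\sqrt d+t\rho}{\sqrt d},\qquad \operatorname{tr}\Omega^2=\frac{1+t^2+o_{\mathbb P}(1)}d .
$$

Condition on $X$. Linear forms of a spherical or Gaussian vector have kurtosis at most $3$, and this bound is preserved by independent centered sums. Minkowski's inequality then gives $\mathbb E(\tilde w_q^\top A\tilde w_q)^2\le3(\operatorname{tr}A\Omega)^2$ for $A\succeq0$. It follows that $\mathbb E\langle\tilde w_q,\tilde w_{q'}\rangle^4\le9(\operatorname{tr}\Omega^2)^2$ for $q\ne q'$. Terms with disjoint indices are independent, so Chebyshev's inequality gives

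$$
\|\Sigma^{1/2}\widetilde W\|_F^2=(1+o_{\mathbb P}(1))N\operatorname{tr}(\Sigma\Omega),\qquad
\sum_{q\ne q'}\langle\tilde w_q,\tilde w_{q'}\rangle^2=(1+o_{\mathbb P}(1))N^2\operatorname{tr}\Omega^2 .
$$

Further, $\sum_q\mathbb E\|\eta\mathbb A_q\|^4\le3N(\theta\operatorname{tr}S/d)^2=o_{\mathbb P}(N)$, so $\sum_q\|\tilde w_q\|^4=N+o_{\mathbb P}(N)$. Therefore

$$
\|\widetilde W\|_4^4=N+\frac{N^2}{d}(1+t^2)+o_{\mathbb P}(N).
$$

By Theorem 3.1(a), $\|W-\widetilde W\|_4=O_{\mathbb P}((N/K)^{1/4})=o_{\mathbb P}(N^{1/4})$. Since $Q=o(K)$, we also have

$$
\|\Sigma^{1/2}(W-\widetilde W)\|_F^2\le\sqrt Q\,\|W-\widetilde W\|_4^2=o_{\mathbb P}(\sqrt N).
$$

Theorem 3.1(b) gives $\sum_q\|w_q\|^4=N+o_{\mathbb P}(N)$. The triangle inequality now yields $\Delta_W=\Delta+o_{\mathbb P}(\sqrt N)$ and $v_W^2=v^2+o_{\mathbb P}(N)$. In particular, $\Delta_W=O_{\mathbb P}(\sqrt N)$ and $\|W\|_4^4=O_{\mathbb P}(N)$.

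The other hypotheses of Lemma C.1 also follow from Theorem 3.1. Part (a) gives $\|W\|=O_{\mathbb P}(1+\eta)=o_{\mathbb P}(N^{1/4})$. Part (b) gives the first hypothesis, because $\max_{q\ne q'}|\langle w_q^0,w_{q'}^0\rangle|=o_{\mathbb P}(1)$. Part (c) is the remaining one. ∎

## D Proof of Proposition 4.2

First, $K=n/m\asymp T$. For a unit vector $u\in\mathbb R^K$, the Gaussian vector $\sum_ku_k\mu_k$ has a covariance of trace $T$ and operator norm at most $\|\Sigma\|\le1$. Its length exceeds $\sqrt T+2\sqrt K$ with probability at most $e^{-2K}$. A $1/2$-net of size $5^K$ gives $\|[\mu_1\cdots\mu_K]\|\le2\sqrt T+4\sqrt K$ with probability tending to one. The average of $\mu_k^\top\Sigma\mu_k$ has mean $\bar\omega Q$ and variance at most $2\|\Sigma\|^2Q/K\to0$. This verifies the conditions on the means.

The vectors $\bar x_k\sim\mathcal N(0,C_k)$ are independent, where $C_k=\Sigma_k+I/m$. Put $\ell=\operatorname{tr}C_k=T+d/m\asymp K$. Since $\operatorname{tr}C_k^2\le2Q+2d/m^2=O(Q)$, the matrix $Y=[\bar x_1\cdots\bar x_K]$ satisfies

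$$
\mathbb E\|Y^\top Y-\ell I\|_F^2=2\sum_k\operatorname{tr}C_k^2+\sum_{k\ne l}\operatorname{tr}(C_kC_l)=O(K^2Q).
$$

Also $\mathbb E\|\bar x\|^2=\ell/K=O(1)$. Hence $\|S\|_F=\ell/\sqrt K+O_{\mathbb P}(\sqrt Q)$, which proves the first formula.

The average of $\bar x_k^\top\Sigma\bar x_k$ has mean $\bar\omega Q+T/m$ and variance $O(Q/K)$. As $T/m=O(1)$, we obtain $\operatorname{tr}(\Sigma S)=\bar\omega Q+O_{\mathbb P}(1)$. Dividing by $\|S\|_F$ and substituting $K=n/m$ proves the formula for $\rho^2$. ∎

## E Proof of Theorem 4.3

We reveal extra information to the learner, which makes the posterior of $B$ Gaussian. We then bound the posterior mean of $\Sigma$ and show that the test data behave as if this mean were the true domain. The following lemma treats a known domain.

**Lemma E.1 (Known Domain).** Let $\widehat\Sigma$ be deterministic domains with $\|\widehat\Sigma\|\to0$ and $\limsup\|\widehat\Sigma\|_F\le\tau<\infty$. On these domains, every sequence of similarity functions has $\limsup\operatorname{Recall@1}\le\Psi(\tau)$.

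*Proof.* The vectors $u_j=(I+\widehat\Sigma)^{-1/2}x_j$ are standard Gaussian. Their cross-covariance is $J=\widehat\Sigma(I+\widehat\Sigma)^{-1}$ within a class and zero between classes. Condition on $u_0$. The covariance of the gallery is within $C\|J\|$ of the identity in operator norm. The canonical correlations between one item and the others are therefore at most $\delta=C\|J\|\to0$.

**Reduction to an independent gallery.** Break ties by attaching an independent uniform variable to each score and ordering lexicographically. Divide the range of the resulting score of item $j$ into $L$ consecutive intervals, each of probability $1/L$.

With the other items fixed, success is monotone in this score, so its indicator is constant on all but at most one interval. Bound the indicator from below by keeping the intervals on which success always occurs. Bound it from above by keeping those on which success can occur. Each bound is a sum of $L$ products of an indicator for item $j$ and an indicator for the other items.

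By Fact A.1, replacing item $j$ with an independent copy changes the expectation of either bound by at most $L\delta$. After the replacement, the two expectations differ by at most $1/L$. The success probability thus changes by at most $L\delta+1/L$. We replace each item in turn, and let $n\to\infty$ and then $L\to\infty$.

**The independent gallery.** We may now take the items to be independent, with laws $\mathcal N(Ju_0,I-J^2)$ for $j\le p$ and $\mathcal N(0,I)$ otherwise. Since $\|J^2\|_F\le\|J\|\|J\|_F\to0$, Fact A.5 and Pinsker's inequality allow us to replace $I-J^2$ by $I$.

The retrieval rule is symmetric in the gallery, so we may place the $p$ correct items uniformly at random. Put $\ell_j=\exp\langle Ju_0,u_j\rangle$, and let $e_{p-1}$ be the elementary symmetric polynomial. The posterior probabilities that items $i$ and $j$ are correct differ by a positive multiple of

$$
(\ell_i-\ell_j)\,e_{p-1}\big((\ell_k)_{k\ne i,j}\big).
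$$

The best rule therefore selects the largest $\ell_j$, and it succeeds with probability $\Psi(\|Ju_0\|)$. Finally, $\|Ju_0\|^2$ has mean at most $\|\widehat\Sigma\|_F^2$ and variance $2\|J^2\|_F^2\to0$. ∎

*Proof of Theorem 4.3.* In this proof, $T=\operatorname{tr}\Lambda$, $Q=\operatorname{tr}\Lambda^2$ and $\bar\lambda=Q/T$. Hölder's inequality gives $\bar\lambda\sqrt Q\le\|\Lambda\|_4^2$.

**The random domain.** The matrix $\Sigma$ has the spectrum of $\Lambda+\Xi$, where $\Xi=\Lambda^{1/2}(B^\top B/d-I)\Lambda^{1/2}$. Direct calculation, Fact A.3 and (1) give

$$
\mathbb E(\operatorname{tr}\Xi)^2=\frac{2Q}d,\qquad \mathbb E\|\Xi\|_F^2=\frac{T^2+Q}d=O(1),\qquad \mathbb E\|\Xi\|=o\big(\sqrt{T/d}\big)=o(1/Q).\tag{9}
$$

Thus $\operatorname{tr}\Sigma=T+o_{\mathbb P}(1)$ and $\|\Sigma\|_F=\sqrt Q+O_{\mathbb P}(1)$. Since $\|\Xi\|_4^2\le\|\Xi\|\|\Xi\|_F$, we also have $\|\Sigma\|_4\le\|\Lambda\|_4+O_{\mathbb P}(n^{-1/8})$. This proves the claim after (4).

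**The posterior.** Write the class means as $\mu_k=B\Lambda^{1/2}g_k/\sqrt d$, with independent standard Gaussian vectors $g_1,\dots,g_n$. If request $i$ selects class $k_i$, the learner observes $Bv_i$ plus standard Gaussian noise, where $v_i=\Lambda^{1/2}g_{k_i}/\sqrt d$. Put

$$
V=[v_1\cdots v_n],\qquad R=VV^\top(I+VV^\top)^{-1}.
$$

Let $\mathcal G$ be generated by all $g_k$, the learner's randomness and the observed samples. Each choice $k_i$ is a function of earlier samples and the learner's randomness, so it contributes no factor involving $B$ to the likelihood. As in Gaussian linear regression, the rows of $B$ given $\mathcal G$ are independent Gaussians with covariance $(I+VV^\top)^{-1}=I-R$.

We may therefore write $B=\widehat B+B'(I-R)^{1/2}$, where $\widehat B=\mathbb E[B\mid\mathcal G]$ and $B'$ is standard Gaussian and independent of $\mathcal G$. With $T'=\operatorname{tr}\Lambda(I-R)\le T$,

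$$
\widehat\Sigma:=\mathbb E[\Sigma\mid\mathcal G]=\frac1d\widehat B\Lambda\widehat B^\top+\frac{T'}dI .
$$

By Jensen's inequality and (9), $\|\widehat\Sigma\|=o_{\mathbb P}(1)$.

**A bound for every sampling scheme.** Fact A.4 is uniform over pairs of classes, so it applies to adaptive choices. With $A=\Lambda$, it gives

$$
\operatorname{tr}V^\top V=(1+o_{\mathbb P}(1))\,nT/d .
$$

The matrix $A=\Lambda(\Lambda-\bar\lambda I)$ has trace zero and Frobenius norm at most $2\|\Lambda\|_4^2=o(1/\log n)$. Hence all entries of the $n\times n$ matrix $V^\top(\Lambda-\bar\lambda I)V$ are uniformly $o_{\mathbb P}(1/d)$. It follows that

$$
\|V^\top\Lambda V-\bar\lambda V^\top V\|_F=o_{\mathbb P}(1),\qquad \operatorname{tr}V^\top\Lambda V=O_{\mathbb P}(Q).\tag{10}
$$

Let $s_i$ be the eigenvalues of $V^\top V$, and put $E=(I+V^\top V)^{-1/2}$. Then $R=VE^2V^\top$ and $\|E\|\le1$. By (10),

$$
\vartheta:=\|\Lambda^{1/2}R\Lambda^{1/2}\|_F=\|EV^\top\Lambda VE\|_F=\bar\lambda\Big(\sum_i\frac{s_i^2}{(1+s_i)^2}\Big)^{1/2}+o_{\mathbb P}(1).\tag{11}
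$$

Since $s_i^2/(1+s_i)^2\le s_i/4$, we obtain

$$
\vartheta^2\le\frac{\bar\lambda^2nT}{4d}+o_{\mathbb P}(1)=\frac\gamma4+o_{\mathbb P}(1).\tag{12}
$$

For $K=n/m$ classes of size $m$ fixed in advance, the nonzero $s_i$ are those of the $K\times K$ matrix $\frac md(g_k^\top\Lambda g_l)_{k,l}$. This matrix is within Frobenius distance $O_{\mathbb P}(\sqrt Q)$ of $(mT/d)I$. The function $u/(1+u)$ is 1-Lipschitz, $\bar\lambda\sqrt Q\to0$, and $\bar\lambda^2K\to\gamma/s$. In this case (11) gives

$$
\vartheta^2=\frac{\gamma s}{(1+s)^2}+o_{\mathbb P}(1).\tag{13}
$$

**Size of the posterior mean.** Put $P=\Lambda^{1/2}\widehat B^\top\widehat B\Lambda^{1/2}/d\succeq0$ and $\widehat\Xi=\mathbb E[\Xi\mid\mathcal G]$. Since $\mathbb E[B^\top B/d\mid\mathcal G]=\widehat B^\top\widehat B/d+I-R$,

$$
P=\Lambda^{1/2}R\Lambda^{1/2}+\widehat\Xi .
$$

By $R\preceq VV^\top$, (9) and (10), we have $\operatorname{tr}P=O_{\mathbb P}(Q)$ and $\|\widehat\Xi\|=o_{\mathbb P}(1/Q)$. Taking the inner product with $P$ gives

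$$
\|P\|_F^2\le\vartheta\|P\|_F+\|\widehat\Xi\|\operatorname{tr}P=\vartheta\|P\|_F+o_{\mathbb P}(1).
$$

Thus $\|P\|_F\le\vartheta+o_{\mathbb P}(1)$. Since $TQ/d\to0$,

$$
\|\widehat\Sigma\|_F^2=\|P\|_F^2+\frac{2T'\operatorname{tr}P}d+\frac{T'^2}d\le\vartheta^2+\alpha+o_{\mathbb P}(1).\tag{14}
$$

**The test data.** Given $\mathcal G$, unseen class $l$ has mean

$$
\frac1{\sqrt d}\widehat B\Lambda^{1/2}g_l'+\frac1{\sqrt d}B'(I-R)^{1/2}\Lambda^{1/2}g_l',
$$

where the $g_l'$ are fresh standard Gaussian vectors. Condition on them as well, and let $l(j)$ be the class of $x_j$. The $d$ rows of $[x_0\cdots x_M]$ are then independent Gaussians with covariance

$$
I+\frac1d\big(\Gamma_{l(i)l(j)}\big)_{i,j},\qquad \Gamma_{ll'}=g_l'^\top\Lambda^{1/2}(I-R)\Lambda^{1/2}g_{l'}' .
$$

Given $\mathcal G$, the variable $\Gamma_{ll'}$ has mean $T'\mathbf 1_{l=l'}$ and variance at most $2Q$. By Fact A.5, replacing every $\Gamma_{ll'}$ by its mean costs an expected divergence of at most $Cd\cdot Q/d^2\to0$.

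After this replacement, the test set has exactly the law generated by the domain $\widehat\Sigma$. By Pinsker's inequality, its true law given $\mathcal G$ is within $o(1)$ of that law in total variation. The learned similarity is $\mathcal G$-measurable, so Lemma E.1 applies. Combining (14) with (12) or (13) proves both bounds. ∎

*Proof of Remark 4.5.* Normalize $\|\widetilde\Sigma\|_F=1$. The variable $\operatorname{tr}(\widetilde\Sigma\Sigma)$ is nonnegative. Its mean given $\mathcal G$ is $\operatorname{tr}(\widetilde\Sigma\widehat\Sigma)\le\|\widehat\Sigma\|_F$, which is $O_{\mathbb P}(1)$ by (12) and (14). Markov's inequality gives $\operatorname{tr}(\widetilde\Sigma\Sigma)=O_{\mathbb P}(1)$, while $\|\Sigma\|_F\to\infty$ in probability. ∎
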